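# The limits of distillation for spectrally-normalized networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds scale with the product of the layers' spectral norms, and distillation can shrink these bounds by many orders of magnitude. The product can never fall below the Lipschitz constant, and this paper determines when distillation can reach that floor. The main result is an unconditional lower bound. There is a 1-Lipschitz ReLU network of polynomial size on $\mathbb R^d$, with constant margin, such that every distillation of it has either spectral product above $d^{1/3-\epsilon}$ or $\exp(\Omega(d^{\epsilon/2}))$ nodes. The student may have any depth and any Lipschitz activations. A homogeneous student needs that many *layers*, however wide it is. The proof shows that these networks obey a concentration inequality under every distribution with Gaussian low-order moments, although Lipschitz functions in general do not. A second result characterizes the size of the smallest distillation with a prescribed spectral product, for every teacher and up to polynomial factors, as the nonnegative rank of one explicit matrix.

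## 1 Overview and main results

The standard norm-based generalization bounds for a deep network $g$ are proportional to its *spectral product*
$$\Lambda(g):=\prod_i\|W_i\|_2$$
(Bartlett et al., 2017; Neyshabur et al., 2018). Their other factors have steadily improved, and can now be made independent of width (arXiv:2612.08890). The product remains. It stands in for the Lipschitz constant $\mathrm{Lip}(g)$, which it can exceed by a factor exponential in depth.

Hsu et al. (2021) proposed a remedy. They distill a trained teacher $f$ into a student $g$ with similar predictions, penalizing among other things a surrogate for $\Lambda(g)$, and they transfer the student's bound to the teacher. In their experiments the bounds fall by about ten orders of magnitude, and appear to reflect properties of the function rather than of its parameterization.

This raises a basic question. *If a small network computes a Lipschitz function, is some small student's spectral product comparable to the Lipschitz constant?* A positive answer would make the spectral product, after distillation, an intrinsic measure of complexity. It would also mean that the norm-constrained architectures used for certified robustness lose little expressive efficiency. This paper answers the question in three steps.

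- **A concentration inequality.** A network of subexponential size and moderate spectral product is nearly constant under every distribution that matches enough moments of a high-dimensional Gaussian (Theorem 1.1).
- **An exponential separation.** The answer to the question is no. Even a student that is allowed to exceed the Lipschitz constant by a polynomial factor can need exponentially many nodes (Theorem 1.3).
- **A characterization.** For every teacher and every target spectral product, the size of the best student is polynomially related to the nonnegative rank of the slack in the Lipschitz inequality (Theorem 1.4).

Throughout, a *network* is a map
$$g(x)=W_L\sigma_{L-1}\big(\cdots\sigma_1(W_1x+b_1)\cdots\big)+b_L\in\mathbb R,$$
where $\sigma_i$ applies a 1-Lipschitz univariate function at each node. Different nodes may use different functions. The *size* $N$ is the number of non-input nodes. The network is *homogeneous* if its biases vanish and its activations are positively homogeneous, as in Theorem 1.4 of Hsu et al. (2021). A homogeneous network may be given $(x,1)$ as its input.

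### 1.1 An abstract bound via moment matching

Under $\mathcal N(0,I_d/d)$, every 1-Lipschitz function has standard deviation at most $1/\sqrt d$. This can fail completely for a distribution that only shares the Gaussian's moments up to degree $\Omega(d)$. For networks, much of it survives.

**Theorem 1.1.** *Let $k\ge6$, and let $x\in\mathbb R^d$ have the same moments as $\mathcal N(0,I_d/d)$ up to degree $k$. Every network $g$ of size $N$ satisfies*
$$\sqrt{\operatorname{Var}g(x)}\le C\,\Lambda(g)\left(\frac{\ln^2(kN)}{k^{1/3}}+\frac1{\sqrt d}\right),$$
*where $C$ is universal. If $g$ is homogeneous, then $N$ can be replaced by the depth $L$.*

The important feature is the logarithmic dependence on size. Approximating each activation by a polynomial would multiply the degree at every layer. The proof instead makes one very small additive error per activation, using the following fact. Let $\nu$ be the standard Gaussian measure, and let $T_\rho h(z):=\mathbb E_{y\sim\nu}\,h(\rho z+\sqrt{1-\rho^2}\,y)$.

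**Lemma 1.2.** *Let $\tau\in(0,1)$ and $\rho:=\sqrt{1-\tau^2}$, and let $j\ge1$ and $m\ge(80j^2/\tau)^3$ be integers. In every dimension, every nonnegative $h\in L_2(\nu)$ satisfies*
$$\inf_{\deg q\le m}\|T_\rho h-q^2\|_{L_2(\nu)}\le6\cdot2^{-j}\,\|h\|_{L_2(\nu)}.$$

It is standard that $T_\rho h$ is close to a polynomial of low degree. The lemma says that the polynomial can be a square, with degree still polylogarithmic in the accuracy.

### 1.2 A concrete network that cannot be distilled

For labels $y\in\{\pm1\}$ and temperature $\gamma>0$, write $\phi_\gamma(t)_y:=1/(1+e^{-yt/\gamma})$ for the softmax. The population form of the distillation distance of Hsu et al. (2021) is
$$\Phi_\gamma(f,g):=\mathbb E\,\|\phi_\gamma(f(x))-\phi_\gamma(g(x))\|_1 .$$

**Theorem 1.3.** *There are universal constants $C,c,\gamma_0>0$ such that, for infinitely many $d$, there exist a distribution on $\{x\in\mathbb R^d:\|x\|\le2\}\times\{\pm1\}$ with balanced labels, and a ReLU network $f$ of size at most $d^C$, with the following properties.*

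1. *The teacher $f$ is 1-Lipschitz on all of $\mathbb R^d$, and $yf(x)\ge\gamma_0$ almost surely.*
2. *Every network $g$ of size $N$ satisfies $\sqrt{\operatorname{Var}g(x)}\le C\Lambda(g)\ln^2(dN)/d^{1/3}$. Consequently,*
$$\Phi_{\gamma_0}(f,g)\le\frac14\qquad\Longrightarrow\qquad\Lambda(g)\ge\frac{c\,d^{1/3}}{\ln^2(dN)}.$$

*If $g$ is homogeneous, then $N$ can be replaced by the depth $L$.*

Thus a student within a constant factor of the teacher's Lipschitz constant has size $\exp(\Omega(d^{1/6}))$. No complexity-theoretic assumption is used.

Earlier limitations of Lipschitz architectures concern exact representation, restricted activations, or other norms such as $\ell_\infty$ (Huster et al., 2018; Anil et al., 2019; Zhang et al., 2022; Neumayer et al., 2023). Other lower bounds for robust classification concern tasks on which *no* small classifier is robust, or on which a robust classifier is hard to learn (Degwekar et al., 2019; Li et al., 2022). To my knowledge, no superpolynomial bound was known for spectral norms, unrestricted depth, and a target that is itself a small Lipschitz network. The closest analogue is the gap between monotone and general circuits (Tardos, 1988), where enforcing a property gate by gate is exponentially expensive even for a function that has the property.

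### 1.3 A nonnegative rank approach to distillation

Let $\mathcal X$ be any nonempty subset of the unit ball, let $f:\mathcal X\to\mathbb R$, and fix a target $\Lambda>0$. Define the *slack matrix*
$$S(x,x'):=\|x-x'\|^2-\frac{(f(x)-f(x'))^2}{\Lambda^2},\qquad x,x'\in\mathcal X.$$
The teacher is $\Lambda$-Lipschitz exactly when $S\ge0$. The *nonnegative rank* of a matrix is the least number of terms $p(x)q(x')$, with $p,q\ge0$, that sum to it. It is infinite if no such sum exists.

**Theorem 1.4.** *For $\epsilon\in(0,1]$, let $R(\epsilon)$ be the nonnegative rank of the matrix with entries $S(x,x')+\epsilon^2$. Let $N(\epsilon)$ be the least size of a network $g$ with $\Lambda(g)\le\Lambda$ and $\sup_{\mathcal X}|f-g|\le\epsilon\Lambda$. Then*
$$N(\epsilon)=O\!\left(\frac{d\,R(\epsilon)^4}{\epsilon^8}\right)\qquad\text{and}\qquad R(\epsilon)=O\!\left(\frac{(d+N(\epsilon^2/32))^2}{\epsilon^2}\right).$$
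*The first bound is attained by a plain ReLU network.*

So distillation removes the excess in the spectral product precisely when the Lipschitz inequality has, up to a small additive error, a short proof as a sum of nonnegative products.

A nonnegative matrix has nonnegative rank at most its number of rows. Applying the theorem to a net of the ball therefore shows that $2^{O(d)}$ nodes reach the Lipschitz constant at any fixed accuracy. The obstruction in Theorem 1.3 is one of efficiency.

### 1.4 Additional notation

For vectors and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. For matrices, $\|\cdot\|_2$ is the spectral norm. For functions, $\|\cdot\|_p$ is the $L_p(\nu)$ norm, while $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ refer to $L_2(\mu)$. The Hermite component of $h$ of degree $i$ is $h^{=i}$, so that $T_\rho h=\sum_i\rho^ih^{=i}$. For polynomial $h$, this formula also defines $T_\rho h$ at complex $\rho$. Finally, $t_\pm:=\max\{\pm t,0\}$.

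## 2 Illustrative consequences

**Architectures.** Convolutions are linear layers, and skip connections are identity activations. The maximum and minimum of a pair can be computed with two orthogonal maps and an absolute value, so max pooling and the sorting activations of Anil et al. (2019) leave $\Lambda$ unchanged.

The 1-Lipschitz residual layers of Meunier et al. (2022) are also covered. If $\|W\|_2\le1$ and $V:=(I-W^\top W)^{1/2}$, then
$$z-2W^\top(Wz+b)_+=V(Vz)-W^\top|Wz+b|-W^\top b,$$
and the right side consists of two layers of spectral norm one. Arbitrary multivariate gates must be excluded, since one such gate could be $f$ itself.

**Generalization bounds.** On the distribution of Theorem 1.3, inequality (C.1) below gives, at every temperature,
$$\mathbb E\big[1-\phi_\gamma(g(x))_y\big]\ge\frac12-\frac{C\Lambda(g)\ln^2(dN)}{4\gamma\,d^{1/3}}.$$
The teacher has softmax error below $1/4$ with $\mathrm{Lip}(f)/\gamma=O(1)$. Every student of polynomial size with that error has $\Lambda(g)/\gamma=\widetilde\Omega(d^{1/3})$. The sample size required by a bound proportional to $\Lambda(g)/(\gamma\sqrt n)$ therefore carries a factor $\widetilde\Omega(d^{2/3})$ from the spectral product alone. No choice of augmentation, regularizer or optimizer removes it.

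**Certified robustness.** The teacher's predictions withstand all perturbations of norm below $\gamma_0$. A student certifies the radius $yg(x)/\Lambda(g)$. For one of the two labels we have $y\,\mathbb Eg\le0$, so Chebyshev's inequality gives
$$\Pr\left[\frac{yg(x)}{\Lambda(g)}\ge t\right]\le\frac12+\frac{C^2\ln^4(dN)}{t^2d^{2/3}}.$$
At any constant radius, students of polynomial size have certified accuracy at most $1/2+o(1)$.

**The size of the gap.** In the construction, $y=\operatorname{sign}(x_1)$. A linear student therefore has small constant softmax error with $\Lambda/\gamma=O(\sqrt d)$. The correct exponent for this example lies between $1/3$ and $1/2$, and I have not determined it.

Proving that the spectral product must be *superpolynomial* faces a known barrier. On $\{\pm1/\sqrt d\}^d$, a De Morgan formula with $s$ leaves is a network of size $\mathrm{poly}(s)$ with $\Lambda\le\sqrt{ds}$: copy and rescale the literals, then take maxima and minima of disjoint pairs. Such a result for efficiently computable Boolean labels would thus imply superpolynomial formula lower bounds.

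## 3 Analysis overview and sketch of proofs

This section explains the arguments and the origins of their ingredients. The appendices contain the complete proofs.

### 3.1 Moment matching bound in Section 1.1

Rescale so that the data distribution $\mu$ matches the moments of $\nu$. If $\mu$ and $\nu$ had a coupling that moved points only slightly, all Lipschitz functions would concentrate under $\mu$. No such coupling need exist, so the proof uses a signed substitute.

Given a function $h$, apply $T_\rho$, truncate the Hermite expansion, and evaluate the resulting polynomial under $\mu$. Call the result $Ph$, and set
$$D(h):=\|h\|_\mu^2+\|h\|_\nu^2-2\langle h,Ph\rangle_\mu .$$
For a true coupling, this would be the mean squared displacement of $h$. Moment matching makes $D$ positive semidefinite, so layers of spectral norm one cannot increase it. Activations could not increase it either if $P$ preserved nonnegativity. This is the usual contraction property of Dirichlet forms, and it is closely related to the quadratic constraints of Fazlyab et al. (2019).

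Lemma 1.2 shows that $P$ preserves nonnegativity up to an exponentially small error, because a square is nonnegative under every measure. Hence $D$ starts small at the input and stays small through exponentially many activations. Approximating nonnegative functions by low-degree squares in order to test them against a signed measure is an idea of Lee et al. (2015). Here the degree must be polylogarithmic in the accuracy.

To prove Lemma 1.2, hypercontractivity is applied in a small Gaussian neighborhood of each point, in the spirit of Kelley and Meka (2022). This bounds all derivatives of $\sqrt{T_\rho h}$ in $L_4$, independently of dimension. A complex-analytic argument of Mendel and Naor (2014), as refined by Eskenazis and Ivanisvili (2020), then turns smoothness into polynomial approximation. That step is the source of the exponent $1/3$. The heat-smoothing rate conjectured by Mendel and Naor would give $1/2$.

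### 3.2 Concrete separation in Section 1.2

The data are Gaussian vectors whose signs are replaced by a random codeword. A large dual distance gives moment matching, and an efficient decoder gives a robust classifier. Codes were used to build robust classification tasks by Degwekar et al. (2019).

The delicate point is that the teacher must be Lipschitz everywhere, including where its internal rounding is ambiguous. It runs $d+1$ decoders with different rounding thresholds and penalizes the ambiguous runs. The result is *exactly* a truncated distance to the code.

### 3.3 Nonnegative rank characterization in Theorem 1.4

The statement is modeled on the factorization theorem of Yannakakis (1991). Hrubeš (2020) related Boolean circuits to the nonnegative rank of shifted distance matrices, and Hertrich and Loho (2024) related monotone networks to extended formulations.

A network gives a factorization by recording how much squared distance each layer loses. Conversely, a factorization gives an affine contraction that computes $f(x)$ from $x$ and an auxiliary vector, and that nearly regenerates this vector after a ReLU. The auxiliary vector is unknown, so the student starts from zero and amortizes the error over many small copies of $x$. This is a nonlinear version of the catalyst construction of Belovs et al. (2024) for quantum algorithms.

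## A Gaussian tools

Two forms of hypercontractivity are used. Both hold in every dimension.

**Lemma A.1** (Nelson, 1973; Weissler, 1979; Epperson, 1989).

1. *If $1<p\le2$, then $\|T_{\sqrt{p-1}}\,h\|_2\le\|h\|_p$. In particular, $\|h^{=i}\|_2\le(p-1)^{-i/2}\|h\|_p$.*
2. *If $\zeta\in\mathbb C$ and $|1-\zeta^2|\le2(1-|\zeta|^2)$, then $\|T_\zeta a\|_4\le\|a\|_4$ for every polynomial $a$.*

The second part gives polynomial approximation in $L_4$. The argument is that of Eskenazis and Ivanisvili (2020).

**Lemma A.2.** *If $\omega\in(0,1)$ and $a\in L_4(\nu)$, then $\inf_{\deg q\le m}\|T_{\cos\omega}\,a-q\|_4\le e^{-m\omega^3/4}\|a\|_4$.*

*Proof.* By density, assume $a$ is a polynomial. By duality, it suffices to bound $F(\cos\omega)$, where $F(\zeta):=\mathbb E_\nu[\varphi\,T_\zeta a]$, $\|\varphi\|_{4/3}=1$, and $\varphi$ is orthogonal to all polynomials of degree at most $m$. The polynomial $F$ vanishes to order at least $m+1$ at zero.

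The cosine of the argument of $\frac{1-\zeta}{1+\zeta}$ equals $\frac{1-|\zeta|^2}{|1-\zeta^2|}$. Lemma A.1 therefore gives $|F|\le\|a\|_4$ on the lens $\{|\arg\frac{1-\zeta}{1+\zeta}|<\pi/3\}$. Put $w:=(\frac{1-\zeta}{1+\zeta})^{3/2}$. The map $\zeta\mapsto\frac{1-w}{1+w}$ takes the lens conformally onto the unit disc and fixes zero. By the Schwarz lemma,
$$|F(\zeta)|\le\left|\frac{1-w}{1+w}\right|^{m+1}\|a\|_4 .$$
At $\zeta=\cos\omega$, we have $w=\tan^3(\omega/2)\in[\omega^3/8,1)$ and $\frac{1-w}{1+w}\le e^{-2w}$. ∎

The next lemma shows that a function with controlled derivatives is close to the range of $T_{\cos\omega}$.

**Lemma A.3.** *Let $\omega\in(0,1)$, $\kappa:=\cos\omega$, and $Q_j:=\prod_{i=0}^{j-1}(I-\kappa^{-i}T_\kappa)$. If $F$ is a smooth vector-valued function with bounded derivatives of all orders, then $\|Q_jF\|_4\le(2\omega)^j\|\nabla^jF\|_4$.*

*Proof.* The case $j=1$ is the Maurey–Pisier rotation argument (Pisier, 1986). Let $z,y\sim\nu$ be independent, and set $z_t:=z\cos t+y\sin t$. For each $t$, the vectors $z_t$ and $\dot z_t$ are independent standard Gaussians. Also $\mathbb E\|Ay\|^4\le3\|A\|^4$ for every matrix $A$. Hence
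$$\|F-T_\kappa F\|_4\le\big(\mathbb E\|F(z_0)-F(z_\omega)\|^4\big)^{1/4}\le\int_0^\omega\big(\mathbb E\|\nabla F(z_t)\dot z_t\|^4\big)^{1/4}dt\le2\omega\|\nabla F\|_4 .$$
For general $j$, write $Q_jF=(I-T_\kappa)G$ with $G:=\prod_{i=1}^{j-1}(I-\kappa^{-i}T_\kappa)F$. Since $\nabla T_\kappa=\kappa T_\kappa\nabla$, we have $\nabla G=Q_{j-1}\nabla F$. Thus $\|Q_jF\|_4\le2\omega\|Q_{j-1}\nabla F\|_4$, and induction finishes the proof. ∎

## B Proofs for Section 1.1

The main estimate concerns the square root of a smoothed function.

**Lemma B.1.** *Suppose $h$ lies between two positive constants and $\|h\|_2=1$. Let $\rho=\sqrt{1-\tau^2}$ and $s:=\sqrt{T_\rho h}$. Then $\|s\|_4\le1$, and $\|\nabla^js\|_4\le(10j^{3/2}/\tau)^j$ for all $j\ge1$.*

*Proof.* Put $h_z(y):=h(\rho z+\tau y)$, and define
$$u(z):=\|h_z\|_1=T_\rho h(z),\qquad v(z):=\|h_z\|_2,\qquad\ell(z):=1+\ln\frac{v(z)}{u(z)}\ge1 .$$
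Then $\mathbb E_\nu v^2=1$. Since $u\le v$, this gives $\|s\|_4\le1$.

*Derivatives of $u$.* Fix $z$. Differentiating the Gaussian kernel gives $\partial^\alpha u(z)=(\rho/\tau)^{|\alpha|}\,\mathbb E_\nu[h_zH_\alpha]$, where the Hermite polynomial $H_\alpha$ has squared norm $\alpha!$. Therefore
$$\|\nabla^iu(z)\|^2=\sum_{|\alpha|=i}\frac{i!}{\alpha!}(\partial^\alpha u(z))^2=(\rho/\tau)^{2i}\,i!\,\|h_z^{=i}\|_2^2 .$$
Apply the first part of Lemma A.1 with $p:=1+1/\ell$. By Hölder's inequality,
$$\|h_z\|_p\le u\,(v/u)^{2/(\ell+1)}\le e^2u .$$
It follows that, at $z$,
$$\frac{\|\nabla^iu\|}{i!}\le e^2u\left(\frac{\sqrt\ell}\tau\right)^i.\tag{B.1}$$

*Derivatives of $s$.* Let $\lambda:=\tau/(10\sqrt{\ell(z)})$. Give a formal power series $\sum_i\langle A_i,\xi^{\otimes i}\rangle$, with symmetric tensors $A_i$, the norm $\sum_i\lambda^i\|A_i\|$. This norm is submultiplicative, because $\|A\otimes B\|=\|A\|\|B\|$ and symmetrization is an orthogonal projection.

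By (B.1), the Taylor series $E$ of $\xi\mapsto u(z+\xi)/u(z)-1$ has norm at most $e^2/9<1$. The Taylor series of $s(z+\xi)/s(z)-1$ is $\sum_{i\ge1}\binom{1/2}{i}E^i$. It has norm at most $\sum_{i\ge1}|\binom{1/2}{i}|=1$. Its term of degree $j$ gives
$$\|\nabla^js(z)\|\le j!\left(\frac{10\sqrt{\ell(z)}}\tau\right)^j\sqrt{u(z)} .$$

*Integration.* The factor $\ell$ is large only where $u$ is much smaller than $v$. Precisely,
$$u^2\ell^{2j}=v^2e^{2-2\ell}\ell^{2j}\le v^2j^{2j},$$
since $e^{-\ell}\ell^j$ is maximized at $\ell=j$. Integrating yields $\|\nabla^js\|_4\le j!\,(10/\tau)^jj^{j/2}$, and $j!\le j^j$. ∎

*Proof of Lemma 1.2.* Both sides of the claim are continuous and positively homogeneous in $h\in L_2(\nu)$. So assume $h$ is as in Lemma B.1. Then $s=\sqrt{T_\rho h}$ has bounded derivatives of all orders. Set $\omega:=\tau/(40j^{3/2})$ and $\kappa:=\cos\omega$. Lemmas A.3 and B.1 give $\|Q_js\|_4\le2^{-j}$.

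We have $\kappa^j\ge1-j\omega^2/2\ge1/2$, and $T_\kappa$ is a contraction on $L_4$. Expanding the product that defines $Q_j$ therefore gives
$$s-Q_js=T_\kappa a\qquad\text{with}\qquad\|a\|_4\le\prod_{i<j}(1+\kappa^{-i})\le3^j .$$
The hypothesis on $m$ implies $m\omega^3/4\ge2j$. Since $3^je^{-2j}<2^{-j}$, Lemma A.2 supplies $q$ of degree at most $m$ with $\|T_\kappa a-q\|_4\le2^{-j}$. Thus $\|s-q\|_4\le2^{1-j}\le1$, and
$$\|s^2-q^2\|_2\le\|s-q\|_4\,\|s+q\|_4\le2^{1-j}\cdot3.\qquad∎$$

Next comes the signed coupling. Let $\mu$ match the moments of $\nu$ up to degree $4m$, let $\tau,\rho,j,m$ be as in Lemma 1.2, and put $\eta:=6\cdot2^{-j}$. Define
$$Ph:=\sum_{i\le2m}\rho^ih^{=i}.$$
Polynomials of degree at most $2m$ have equal norms in $L_2(\mu)$ and $L_2(\nu)$, so $\|Ph\|_\mu\le\|h\|_\nu$. On $L_2(\mu+\nu)$, define the bounded symmetric bilinear form
$$D(u,v):=\langle u,v\rangle_\mu+\langle u,v\rangle_\nu-\langle u,Pv\rangle_\mu-\langle v,Pu\rangle_\mu .$$
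Write $D(h):=D(h,h)$. For vector-valued $h$, write $D(h):=\sum_iD(h_i)$.

**Lemma B.2.**

1. *For scalar $h$, $D(h)\ge(\|h\|_\mu-\|h\|_\nu)^2$ and $D(h,1)=0$.*
2. *For vector-valued $h$, $D(Wh+b)\le\|W\|_2^2\,D(h)$.*
3. *If $u,v\ge0$ and $uv=0$, then $D(u,v)\le\eta\,(\|u\|_\mu\|v\|_\nu+\|v\|_\mu\|u\|_\nu)$.*

*Proof.* The first inequality follows from $\|Ph\|_\mu\le\|h\|_\nu$. Thus $D$ is positive semidefinite. Since $D(1)=0$, Cauchy–Schwarz gives $D(h,1)=0$.

For the second part, the matrix $G_{il}:=D(h_i,h_l)$ is positive semidefinite, and $D(Wh+b)=\operatorname{tr}(WGW^\top)\le\|W\|_2^2\operatorname{tr}G$.

For the third part, let $q$ have degree at most $m$. The polynomial $Pv-q^2$ is the orthogonal projection, in $L_2(\nu)$, of $T_\rho v-q^2$ onto degrees at most $2m$. Hence
$$\langle u,Pv\rangle_\mu\ge\langle u,Pv-q^2\rangle_\mu\ge-\|u\|_\mu\|Pv-q^2\|_\nu\ge-\|u\|_\mu\|T_\rho v-q^2\|_\nu .$$
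Lemma 1.2 now gives $\langle u,Pv\rangle_\mu\ge-\eta\|u\|_\mu\|v\|_\nu$. The same holds with $u$ and $v$ exchanged, and the other two terms of $D(u,v)$ vanish. ∎

**Lemma B.3.** *Let $\sigma:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $h$ be scalar.*

1. *If $\sigma$ is positively homogeneous, then $D(\sigma(h))\le D(h)+4\eta\|h\|_\mu\|h\|_\nu$.*
2. *If, for some constant $b$, the function $h-b$ has norm at most $r$ in both $L_6(\mu)$ and $L_6(\nu)$, then $D(\sigma(h))\le D(h)+48\eta r^2$.*

*Proof.* In the first case, $\sigma(h)=\alpha h_+-\beta h_-$ with $|\alpha|,|\beta|\le1$. Expanding both quadratic forms gives
$$D(\sigma(h))-D(h)\le2(1-\alpha\beta)\,D(h_+,h_-).$$
Here $0\le1-\alpha\beta\le2$. Lemma B.2 and Cauchy–Schwarz give $D(h_+,h_-)\le\eta\|h\|_\mu\|h\|_\nu$.

In the second case, shifting allows us to assume $b=0$ and $\sigma(0)=0$. Let $\chi_s:=\mathbf 1[h>s]-\mathbf 1[0>s]$, so that
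$$h=\int\chi_s\,ds,\qquad\sigma(h)=\int\sigma'(s)\chi_s\,ds .$$
Under either measure, $\mathbf 1[|h|\ge M]$ has $L_2$ norm at most $\min\{1,(r/M)^3\}$. Both integrals therefore converge absolutely in $L_2(\mu+\nu)$, and
$$D(\sigma(h))-D(h)=\iint\big(1-\sigma'(s)\sigma'(t)\big)\big(-D(\chi_s,\chi_t)\big)\,ds\,dt .$$
The first factor lies in $[0,2]$. For $s\le t$, the second equals $D(\mathbf 1[h\le s],\mathbf 1[h>t])$, because $D$ ignores constants. These two indicators have disjoint supports. One of them is at most $\mathbf 1[|h|\ge M]$, where $M:=\max\{|s|,|t|\}=\max\{-s,t\}$. By Lemma B.2, the second factor is at most $2\eta\min\{1,(r/M)^3\}$. The case $s>t$ is symmetric. The double integral is thus at most
$$4\eta\int_0^\infty8M\min\{1,(r/M)^3\}\,dM=48\eta r^2.\qquad∎$$

*Proof of Theorem 1.1.* If $\Lambda(g)=0$, then $g$ is constant. Otherwise, divide the values at layer $i$ by $s_i:=\prod_{l\le i}\|W_l\|_2$, and replace each activation there by $t\mapsto\sigma(s_it)/s_i$. This reduces to the case where every $\|W_i\|_2=1$.

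Regard $g$ as a function of $z:=\sqrt d\,x$, and let $\mu$ be the law of $z$. In the homogeneous case, read $N$ as $L$ below. Set
$$m:=\lfloor k/4\rfloor,\qquad j:=\lceil\log_2(kN)\rceil,\qquad\tau:=80j^2/m^{1/3}.$$
If $\tau\ge1$, the theorem follows from $\operatorname{Var}g\le\mathbb E\|x\|^2=1$. So assume $\tau<1$, and note that $\eta\le6/(kN)$.

Since $Pz_i=\rho z_i$, the input satisfies $D(x)=2(1-\rho)\le2\tau^2$. A constant input coordinate adds nothing. Affine layers do not increase $D$, by Lemma B.2. The activations are handled by Lemma B.3.

- In general, each preactivation satisfies $|h(z)-h(0)|\le\|x\|$, and $\mathbb E\|x\|^6\le15$ under both measures. Each node therefore adds at most $48\cdot15^{1/3}\eta\le120\eta$.
- In the homogeneous case, the vector of preactivations in a layer has norm at most $\|(x,1)\|$. Thus $\sum_i\|h_i\|_\mu\|h_i\|_\nu\le2$, and each *layer* adds at most $8\eta$.

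In both cases $D(g)\le2\tau^2+720/k$. Let $b:=\mathbb E_\nu g$. The Gaussian Poincaré inequality gives $\|g-b\|_\nu\le1/\sqrt d$. By the first part of Lemma B.2,
$$\sqrt{\operatorname{Var}_\mu g}\le\|g-b\|_\mu\le\frac1{\sqrt d}+\sqrt{2\tau^2+720/k}.\qquad∎$$

## C Proofs for Section 1.2

The construction uses a standard family of codes. See Shpilka (2009) for essentially the same family, which is credited there to Guruswami.

**Lemma C.1.** *For infinitely many $d$, there is a binary linear code $\mathcal C\subseteq\{\pm1\}^d$ with two properties. Any $\lfloor d/40\rfloor$ coordinates of a uniform codeword are independent and uniform. A Boolean circuit of size $\mathrm{poly}(d)$ recovers every codeword from any $d/40$ or fewer errors.*

*Proof.* There are function fields over $\mathbb F_{64}$ of growing genus $G$ whose number of rational places is $(7-o(1))G$ (Garcia and Stichtenoth, 1995). So, for infinitely many $d$, there is a one-point algebraic geometry code of length $d/6$ with $G\le d/36$ and divisor degree $\lfloor d/12\rfloor$.

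By the Goppa bounds, its designed distance $d^*$ is at least $d/12$, and its dual distance is at least $\lfloor d/12\rfloor-2G+2>d/36$. The basic decoding algorithm corrects $\lfloor(d^*-1-G)/2\rfloor\ge d/36-2$ errors, by linear algebra with precomputed matrices (Skorobogatov and Vlăduţ, 1990). Write each symbol as six bits using an $\mathbb F_2$-basis, and take $d$ large. ∎

Let $\mathcal C_\pm:=\{c\in\mathcal C:c_1=\pm1\}$. For $v\in[-1,1]^d$, define
$$F_\pm(v):=\Big(1-\frac{80}d\min_{c\in\mathcal C_\pm}\|v-c\|_1\Big)_+,$$
where $\|\cdot\|_1$ is the $\ell_1$ norm. These functions are $(80/\sqrt d)$-Lipschitz in the Euclidean norm.

**Lemma C.2.** *ReLU networks of size $\mathrm{poly}(d)$ compute $F_+$ and $F_-$ exactly on $[-1,1]^d$.*

*Proof.* Consider $F_+$; the other case is identical. Modify the decoder so that it outputs a fixed element of $\mathcal C_+$ whenever its answer is not in $\mathcal C_+$. Linearity of the code makes this test efficient. Implement AND, OR and NOT as $\min$, $\max$ and negation. The result is a ReLU network $\Gamma$ on $[-1,1]^d$ that is 1-Lipschitz in $\ell_\infty$ and maps $\{\pm1\}^d$ into $\mathcal C_+$.

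Choose disjoint open intervals $I_0,\dots,I_d\subset[0,1/2]$. Let $r_t$ be the ramp that equals $-1$ to the left of $I_t$, equals $+1$ to the right, and is linear in between. Applying it coordinatewise, set
$$b^t:=r_t(v),\qquad\Delta_t:=\max_i(1-|b_i^t|),\qquad E_t:=\|v-\Gamma(b^t)\|_1+d\Delta_t .$$
All of these are computed by ReLU networks of polynomial size.

Some sign vector $\bar b$ is within $\Delta_t$ of $b^t$ in $\ell_\infty$. So, for every $t$,
$$E_t\ge\|v-\Gamma(\bar b)\|_1\ge\min_{c\in\mathcal C_+}\|v-c\|_1 .$$

Now suppose the minimum is below $d/80$ and is attained at $c$. Some interval $I_t$ contains no coordinate of $v$. For that $t$, the vector $b^t$ is a sign vector and $\Delta_t=0$. Each coordinate with $b^t_i\ne c_i$ has $|v_i-c_i|\ge1/2$, so there are fewer than $d/40$ of them. Hence $\Gamma(b^t)=c$ and $E_t=\|v-c\|_1$.

Together these facts give $F_+(v)=(1-\frac{80}d\min_tE_t)_+$ for every $v$. ∎

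*Proof of Theorem 1.3.* Draw a uniform codeword $c\in\mathcal C$ and an independent $\xi\sim\nu$, and set
$$x_i:=c_i|\xi_i|/\sqrt d,\qquad y:=c_1 .$$
Any $k:=\lfloor d/40\rfloor$ coordinates of $x$ are independent $\mathcal N(0,1/d)$ variables. So $x$ satisfies the hypothesis of Theorem 1.1.

Let $\mathcal E$ be the event that $\|\xi\|^2\le4d$ and at most $d/160$ coordinates have $|\xi_i|<1/640$. By Markov's inequality, each condition fails with probability at most $1/4$. The data distribution is the law of $(x,y)$ given $\mathcal E$. It has $\|x\|\le2$, and its labels are balanced because $\mathcal E$ is independent of the codeword.

*The teacher.* Let $v(x)$ be $640\sqrt d\,x$ with each coordinate clipped to $[-1,1]$, and put
$$f(x):=\frac{F_+(v(x))-F_-(v(x))}{2\cdot80\cdot640}.$$
This function is 1-Lipschitz. By Lemma C.2, it is a ReLU network of polynomial size.

On $\mathcal E$ we have $\|v(x)-c\|_1\le d/160$, so $F_y(v(x))\ge1/2$. Distinct codewords differ in more than $d/40$ coordinates, so $F_{-y}(v(x))=0$. Thus $yf(x)\ge\gamma_0:=1/204800$.

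*The students.* Conditioning on an event of probability at least $1/2$ at most doubles a variance. The variance bound therefore follows from Theorem 1.1.

For the final implication, note that $\phi_\gamma(t)_y=\frac12\big(1+y\tanh\frac t{2\gamma}\big)$. Since $\mathbb Ey=0$,
$$\mathbb E\Big[y\tanh\frac{g(x)}{2\gamma}\Big]=\mathbb E\Big[y\Big(\tanh\frac{g(x)}{2\gamma}-\tanh\frac{\mathbb Eg}{2\gamma}\Big)\Big]\le\frac{\sqrt{\operatorname{Var}g}}{2\gamma}.\tag{C.1}$$
Consequently,
$$\Phi_{\gamma_0}(f,g)=\mathbb E\Big|\tanh\frac{f(x)}{2\gamma_0}-\tanh\frac{g(x)}{2\gamma_0}\Big|\ge\tanh\frac12-\frac{\sqrt{\operatorname{Var}g}}{2\gamma_0}.$$
If the left side is at most $1/4$, then $\sqrt{\operatorname{Var}g}\ge\gamma_0/3$. The variance bound now gives the lower bound on $\Lambda(g)$. ∎

## D Proof of the nonnegative rank characterization, Theorem 1.4

Dividing $f$ by $\Lambda$, assume $\Lambda=1$. For a function $u$, write $\Delta u:=u(x)-u(x')$.

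### From a factorization to a network

Let $R:=R(\epsilon)$, and write $S(x,x')+\epsilon^2=\langle p(x),q(x')\rangle$ with $p,q:\mathcal X\to\mathbb R^R_{\ge0}$. The entries of this matrix are at most $5$, so $\sup p_i\cdot\sup q_i\le5$ for each $i$. Rescale the factors so that $\sup q_i=\epsilon/\sqrt R$ and $\sup p_i\le5\sqrt R/\epsilon$. Define
$$w:=(p+q)/\sqrt8,\qquad z:=(p-q)/\sqrt8 .$$
The diagonal entries give $\langle p(x),q(x)\rangle=\epsilon^2$. At every $x$ we therefore have $w\ge|z|$ coordinatewise, and
$$\|w\|^2-\|z\|^2=\frac{\epsilon^2}2,\qquad\|z_-\|^2\le\frac{\epsilon^2}8,\qquad\|w\|^2\le\frac{9R^2}{2\epsilon^2}.\tag{D.1}$$

**An affine contraction.** Since $S$ is symmetric,
$$\|\Delta z\|^2-\|\Delta w\|^2=-\tfrac12\langle\Delta p,\Delta q\rangle=S(x,x').$$
Equivalently, the map $(x,w(x))\mapsto(f(x),z(x))$ preserves distances. Extend it to an isometry on the affine hull of its domain, and precompose with the orthogonal projection onto that hull. This gives an affine map $U:\mathbb R^{d+R}\to\mathbb R^{1+R}$ whose linear part has norm at most one, and which satisfies $U(x,w(x))=(f(x),z(x))$ on $\mathcal X$.

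**An inequality for the ReLU.** For scalars $w\ge|z|$ and any $\zeta\in\mathbb R$,
$$(\zeta_+-w)^2\le(\zeta-z)^2+w^2-z^2+z_-^2.\tag{D.2}$$
For $\zeta\ge0$, this follows from $\zeta(w-z)\ge0$. For $\zeta<0$, it says that $z_+^2\le(\zeta-z)^2$, which is true.

**The student.** Let $K:=\lceil12R^2/\epsilon^4\rceil$ and $v_0:=0$. For $t=1,\dots,K$, define
$$(o_t,\zeta_t):=U(x,v_{t-1}),\qquad v_t:=(\zeta_t)_+,$$
and output $g(x):=\frac1K\sum_to_t$. Fix $x\in\mathcal X$. The contraction property of $U$, together with (D.1) and (D.2), gives
$$(o_t-f(x))^2+\|\zeta_t-z\|^2\le\|v_{t-1}-w\|^2,\qquad\|v_t-w\|^2\le\|\zeta_t-z\|^2+\tfrac58\epsilon^2 .$$
These inequalities telescope, so
$$(g(x)-f(x))^2\le\frac1K\sum_t(o_t-f(x))^2\le\frac{\|w\|^2}K+\frac58\epsilon^2\le\epsilon^2 .$$

It remains to realize $g$ with spectral product at most one. After step $t$, the network stores
$$K^{-1/2}\big(o_1,\dots,o_t,\underbrace{x,\dots,x}_{K-t},v_t\big).$$
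The first layer creates the $K$ scaled copies of $x$, and is an isometry. Each step applies the linear part of $U$ to one copy and the state, applies the identity elsewhere, and adds the bias $U(0)/\sqrt K$. The last layer sums the stored outputs with weights $K^{-1/2}$, which form a unit vector. All of these matrices have norm at most one.

The coordinates other than the state are bounded on the unit ball. They can therefore pass through a ReLU unchanged, by adding a large bias and subtracting it at the next layer. The size is $O(K(Kd+R))=O(dR^4/\epsilon^8)$.

### From a network to a factorization

We first record how to absorb rounding errors.

**Lemma D.1.** *If $|u|,|\bar u|\le2$ and $|u-\bar u|\le\delta$ on $\mathcal X$, then $(\Delta u)^2-(\Delta\bar u)^2+16\delta$ has nonnegative rank at most $8$.*

*Proof.* The product $\Delta(u-\bar u)\cdot\Delta(u+\bar u)$ is a sum of four terms $4\delta A(x)B(x')$ with $|A|,|B|\le1$. For each term, use
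$$1+AB=\tfrac12(1+A)(1+B)+\tfrac12(1-A)(1-B).\qquad∎$$

Let $g$ have size $N$, with $\Lambda(g)\le1$ and $|f-g|\le\epsilon^2/32$ on $\mathcal X$. Rescale its layers so that every $\|W_i\|_2\le1$.

Telescope $\|\Delta x\|^2-(\Delta g)^2$ through the network. A linear layer with input $a$ contributes $\|\Delta((I-W^\top W)^{1/2}a)\|^2$. A node with preactivation $h$ contributes $(\Delta h)^2-(\Delta\sigma(h))^2$. Altogether there are $M\le d+2N$ scalar terms of the form
$$(\Delta h)^2-(\Delta\sigma(h))^2,$$
where $h$ and $\sigma$ are 1-Lipschitz, and $\sigma=0$ for the terms from linear layers. After shifting, we may assume $h(0)=\sigma(0)=0$, so that $|h|\le1$ on $\mathcal X$.

Round each $h$ toward zero to a multiple $\bar h$ of $\delta:=\epsilon^2/(64M)$. The matrix $(\Delta\bar h)^2-(\Delta\sigma(\bar h))^2$ is nonnegative and has at most $2/\delta+1$ distinct rows. Its nonnegative rank is therefore at most $2/\delta+1$.

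The matrix $S$ is the sum of these $M$ rounded matrices, $2M$ rounding errors at scale $\delta$, and the term $(\Delta g)^2-(\Delta f)^2$. Lemma D.1 applies to each rounding error. It also applies to the last term at scale $\epsilon^2/32$, after subtracting $g(0)$ from both functions. The constants it adds total $32M\delta+\epsilon^2/2=\epsilon^2$. Hence
$$R(\epsilon)\le M(2/\delta+1)+8(2M+1)=O\big((d+N)^2/\epsilon^2\big).\qquad∎$$
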